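# Heavy-Tailed Linear Bandits: Huber Estimation with One Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear bandits whose noise has a bounded $(1+\epsilon)$-th moment, the one-pass algorithm of Wang et al. (2025) attains the optimal rate $T^{1/(1+\epsilon)}$ while storing a number of reals that does not grow with the horizon $T$. We ask how many *bits* this rate requires. When the arm sets are chosen adversarially from a fixed finite catalogue, the answer is $\frac{\epsilon}{1+\epsilon}\log_2T\pm O(\log\log T)$, in every dimension. The upper bound adds all Huber scores into a single randomly rounded counter, with signs supplied by the plank theorem. The lower bound uses the fact that martingale noise may change its law from round to round. With a fixed arm set and stationary noise, the optimal constant drops to $\frac{\max\{2\epsilon-1,0\}}{1+\epsilon}$, and $O(\log\log T)$ bits suffice when $\epsilon<1/2$. For fixed arm sets we also determine the regret exponent at every polynomial number of memory states, under both noise models.

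## 1. Introduction

In a stochastic linear bandit, a learner repeatedly picks a feature vector $X_t\in\mathbb R^d$ and is paid
$$r_t=X_t^\top\theta_*+\eta_t,\tag{1}$$
where $\theta_*$ is unknown. The heavy-tailed version assumes only that, given the past,
$$\mathbb E[\eta_t]=0,\qquad \mathbb E[|\eta_t|^{1+\epsilon}]\le1\tag{2}$$
for some $\epsilon\in(0,1]$. The best possible regret then grows as $T^{1/(1+\epsilon)}$ (Bubeck et al., 2013; Shao et al., 2018).

Huang et al. (2023) reached this rate by Huber regression on the whole history. Wang et al. (2025) replaced the regression with one mirror-descent step per round. Their algorithm, Hvt-UCB, has $O(1)$ storage as a function of $T$. That count is in real numbers, however, and it hides their precision. This suggests a question:

*How many bits must a one-pass learner carry between rounds to attain the optimal rate, and how does this number depend on the tails?*

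Even the direction of the dependence is unclear. Heavier tails widen the range of rewards that matter, but they also lower the accuracy worth pursuing.

**Table 1.** Regret and memory. For our results the arms come from a catalogue of size $K$, and the last column shows the leading term in $T$. A star marks a constant that Theorem 2 proves optimal.

| Result | Arm sets | Noise | Regret | Memory |
|---|---|---|---|---|
| Wang et al. (2025) | arbitrary | martingale | $\tilde O(dT^{\frac1{1+\epsilon}})$ | $\Theta(d^2)$ reals |
| Theorem 1 | changing | martingale | $\tilde O(d^2K^4T^{\frac1{1+\epsilon}})$ | $\frac{\epsilon}{1+\epsilon}\log_2T$ bits ★ |
| Theorem 3 | fixed | martingale | $\tilde O(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ | $\frac{\epsilon}{1+\epsilon}\log_2T$ bits ★ |
| Corollary 2 | fixed | stationary, $\epsilon>\frac12$ | $T^{\frac1{1+\epsilon}+o(1)}$ | $\frac{2\epsilon-1}{1+\epsilon}\log_2T$ bits ★ |
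| Corollary 2 | fixed | stationary, $\epsilon<\frac12$ | $\tilde O(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ | $O(\log\log T)$ bits |

**Our Results.** For every finite catalogue, $\frac{\epsilon}{1+\epsilon}\log_2T\pm O(\log\log T)$ bits are necessary and sufficient. The leading term does not depend on the dimension and decreases as the tails get heavier. It is at most half of what is needed to write down the round number. The algorithm does not use the round number, while the lower bound holds even if the round number is supplied for free.

We also separate martingale noise from stationary noise, although the two have the same regret exponent when memory is unlimited. For $\epsilon<1/2$ and a fixed arm set, the first requires $\Theta(\log T)$ bits and the second only $O(\log\log T)$.

**Key Challenges and Techniques.** *(i) Sharing one counter.* An adversary who controls the arm sets can withhold whichever comparison the counter is tracking. We therefore add all comparisons into the same counter, with signs chosen so that no mixture of comparisons cancels. *(ii) Turning tails into a memory bound.* Rare large rewards let the environment hide $\theta_*$ at every state where the learner is too sensitive to its input. A two-copy martingale inequality then shows that the remaining states must be numerous.

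## 2. Related Work

**Heavy-Tailed Bandits.** Bubeck et al. (2013) introduced the multi-armed problem, and Shao et al. (2018) obtained $\tilde O(dT^{1/(1+\epsilon)})$ in the linear case. For fixed arm sets, Tajdini et al. (2025) improved the factor $d$ to $d^{(1+3\epsilon)/(2(1+\epsilon))}$, with further gains for few arms. One-pass methods were given by Xue et al. (2023) and Wang et al. (2025), and Tani and Futami (2026) gave an efficient method that also tolerates corruption. To our knowledge, the number of bits required has not been studied for this problem.

**Learning with Finite Memory.** Hellman and Cover (1970) showed that a time-invariant machine needs about $1/\Delta$ states to detect a coin bias $\Delta$ in the long run; see Berg et al. (2023) for a survey. A clock changes the picture. With $n$ tosses, Braverman et al. (2021) proved that $O(\log n)$ states suffice for bias $n^{-c}$ when $c<1/3$, and that polynomially many are needed when $c>1/3$. The exponent $3$ in our stationary bounds is theirs, as is the idea of recursion without a stack. Our contribution concerns heavy tails and changing arm sets, and we claim none for the coin problem. For bounded rewards and fixed arms, Liau et al. (2018) gave a bandit algorithm that uses $O(1)$ words of $O(\log(KT))$ bits, and Huang et al. (2026) traded memory against batches.

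## 3. Heavy-Tailed Linear Bandits with Finite Memory

### 3.1 Problem Setup

Write $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$, so that $1/p+1/q=1$ and $q\ge2$. The learner knows $\epsilon$, the horizon $T\ge3$, and a catalogue $\mathcal X\subset\mathbb R^d$ of $K\ge2$ arms. In round $t$ it is offered a nonempty set $\mathcal X_t\subseteq\mathcal X$, pulls $X_t\in\mathcal X_t$, and receives (1). Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-X_t,\theta_*\rangle .$$

**Definition 1 (Finite-memory learner).** A learner with $W$ states, or $\log_2W$ bits, holds a state $S_t\in[W]$. It draws $X_t$ from a law determined by $(t,S_t,\mathcal X_t)$, and $S_{t+1}$ from a law determined by $(t,S_t,\mathcal X_t,X_t,r_t)$. Computation within a round is unrestricted. The learner is *clock-free* if neither law depends on $t$.

**Assumption 1.** All arms and $\theta_*$ have Euclidean norm at most $1$. The set $\mathcal X_t$ and the law of $\eta_t$ may depend on everything that precedes them, including the learner's states. Condition (2) holds conditionally on this past and on $X_t$.

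We call this *martingale noise*. The noise is *stationary* if its conditional law depends only on $X_t$. The arm set is *fixed* if $\mathcal X_t=\mathcal X$ for all $t$.

### 3.2 Reviewing Previous Efforts

The derivative of the Huber loss with threshold $\tau$ is the score
$$\psi_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}.$$
Hvt-UCB stores an estimate $\hat\theta_t$ and a weighted Gram matrix $V_t$. It moves the estimate along $V_t^{-1}X_t$ in proportion to the score of the residual.

**Memory Concern.** Storing these objects to inverse-polynomial precision takes order $d^2\log T$ bits. A leading term independent of $d$ requires much more than rounding them. Our algorithm keeps only one number with polynomially many possible values.

### 3.3 Hvt-Count: A One-Counter Algorithm

Let $[y]_h$ be the unbiased random rounding of $y$ to an adjacent multiple of $h$. Set
$$m=\tbinom K2,\quad \tau=T^{1/p},\quad h=\tau^{1-\epsilon},\quad \zeta=\frac1{32dm},\quad M=\big\lceil28\zeta^{-2}\log(3T^2)\big\rceil .$$
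We assume $\zeta\tau\ge1$. Otherwise $T\le\tau^2<\tau/\zeta$, and every learner satisfies the regret bound of Theorem 1.

Orient each of the $m$ pairs of arms as $e=(x,x')$. Put $z_e=(x-x')/4$ and $\mu_e=\langle z_e,\theta_*\rangle$. The algorithm keeps a *table* that gives each pair one of three labels:

- *open with width $w_e$*, asserting $|\mu_e|\le w_e$;
- *decided*, asserting that a specified arm of the pair strictly beats the other;
- *tied*, asserting $|\mu_e|\le1/T$.

An *epoch* is a period in which the table does not change. Let $E$ be the set of open pairs. The unknown vector $u=(\mu_e/w_e)_{e\in E}$ lies in the known subspace
$$\mathcal U=\{(\langle z_e,\theta\rangle/w_e)_{e\in E}:\theta\in\mathbb R^d\}.$$
During an epoch the algorithm collects *records* $(a,c)$, each asserting $|\langle a,u\rangle-c|\le2\zeta$. Its remaining uncertainty is described by
$$Q=\{v\in\mathcal U:\ \|v\|_\infty\le1,\ \ |\langle a,v\rangle|\le2\zeta\text{ for every record }(a,c)\}.$$

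**Algorithm 1 (Hvt-Count).** Start with no records and with every pair open with width $1$.

1. **Plan.** If some $e\in E$ has $\max_{v\in Q}|v_e|\le1/8$, go to Step 4. Otherwise choose $n\in Q$ with $|n_e|\ge1/(8m)$ for all $e\in E$. Set $s_e=\operatorname{sign}(n_e)$, $N_e=0$ and $C=0$.
2. **Play a block.** Repeat the following round until $\sum_eN_e=M$.
   - Let $A_t$ be the arms of $\mathcal X_t$ that, according to the table, no arm of $\mathcal X_t$ beats. If there are none, let $A_t=\mathcal X_t$.
   - If $A_t$ contains no open pair, pull any arm of $A_t$ and end the round.
   - Otherwise let $e=e_t=(x,x')$ be a widest open pair in $A_t$. Draw a fair sign $\xi_t$. Pull $x$ if $\xi_t=1$ and $x'$ if not, and put $Y_t=\xi_tr_t/2$.
   - Add $[s_e\psi_\tau(Y_t)]_h$ to $C$, unless this would make $|C|>2\zeta\tau M$.
   - Independently, increase $N_e$ by one with probability $w_e/(\zeta\tau)$.
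3. **Record.** Store $a=(s_eN_e/M)_{e\in E}$ and the multiple $c$ of $\zeta$ nearest to $C/(\zeta\tau M)$. Return to Step 1.
4. **Update the table.** Take $\hat u\in\mathcal U\cap[-1,1]^E$ consistent with all records, or $\hat u=0$ if none exists. If $|\hat u_e|>1/4$, decide $e$ by the sign of $\hat u_e$. Otherwise halve $w_e$, and declare $e$ tied if now $w_e\le1/T$. Erase the records and return to Step 1.

All unspecified choices follow fixed rules. Thus $Q$ and the signs can be recomputed from the table and the records.

**Memory Efficiency.** Only $C$ has a range polynomial in $T$, namely about $\tau/h=T^{1/q}$ values up to lower-order factors. The counts $N_e$ are subsampled, in the spirit of Morris (1978).

**Statistical Efficiency.** The next two lemmas show that every record is accurate and that few records are needed.

**Lemma 1 (Estimation error).** *Suppose the table is correct when a block starts. With conditional probability at least $1-T^{-2}$, the widths $w_{e_t}$ used in the block sum to at most $2\zeta\tau M$, and its record, if completed, satisfies $|\langle a,u\rangle-c|\le2\zeta$.*

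**Lemma 2 (Progress).** *The vector $n$ in Step 1 always exists. Every epoch produces at most $d\log_2(16dm)$ records, whatever the rewards and arm sets.*

**Theorem 1.** *Hvt-Count is clock-free and uses*
$$\frac{\epsilon}{1+\epsilon}\log_2T+O\big(dK^2\log(dK)\log(dK\log T)\big)$$
*bits. Under Assumption 1, with probability at least $1-1/T$,*
$$\mathrm{Reg}_T=O\big(d^2K^4\log(dK)\,T^{\frac1{1+\epsilon}}\log^2T\big).$$

The proofs are in Appendix B.

### 3.4 Optimality and the Role of the Noise Model

Put $\kappa=q+1$ for martingale noise and $\kappa=3$ for stationary noise.

**Theorem 2.** *Let $\mathcal X$ have diameter $D$. In either noise model, every $W$-state learner has an instance with the fixed arm set $\mathcal X$ on which*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac D{80}\max\big\{T^{1/p},\ T(TW)^{-1/\kappa}\big\}.$$

The proof is in Appendix C. Under martingale noise, a guarantee of $AT^{1/p}$ therefore forces $W\ge(D/(80A))^{q+1}T^{1/q}$. Together with Theorem 1, this answers our question.

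**Corollary 1.** *Fix $\mathcal X$ and $\epsilon$. Under martingale noise, with fixed or changing arm sets, $\frac{\epsilon}{1+\epsilon}\log_2T\pm O(\log\log T)$ bits are necessary and sufficient for worst-case expected regret $\tilde O(T^{1/(1+\epsilon)})$.*

For fixed arm sets, Theorem 2 is also tight below this threshold, and the regret need not depend on $K$.

**Theorem 3.** *Let the arm set be fixed, $\alpha\in(0,1]$ and $V\ge1$. In either noise model, there is a learner with $\log_2V+O(d\log(dK)+\log\log T)$ bits such that, with probability at least $1-1/T$,*
$$\mathrm{Reg}_T=\tilde O\Big(d^{\frac12+\frac1q}T^{\frac1p}+\sqrt d\,T\Big(\frac d{TV^{1+\alpha}}\Big)^{\frac1{\kappa+\alpha}}\Big).$$
*The hidden constants and powers of logarithms depend only on $\epsilon$ and $\alpha$.*

Under martingale noise, taking $V=T^{1/q}$ leaves only the first term.

**Corollary 2.** *Let the arm set be fixed.*

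*(i) For fixed $\mathcal X$, $\epsilon$ and $\beta>0$, the minimax expected regret with $T^\beta$ states is $T^{1-\min\{1/q,\,(1+\beta)/\kappa\}+o(1)}$. Under stationary noise, this equals $T^{1/p+o(1)}$ exactly when $\beta\ge\frac{2\epsilon-1}{1+\epsilon}$.*

*(ii) Under stationary noise with $\epsilon<1/2$, regret $\tilde O(d^{1/2+1/q}T^{1/p})$ is attained with $O(d\log(dK)+\log\log T)$ bits.*

Both results are proved in Appendix D.

## 4. Analysis Sketch

This section gives intuition only. The appendices contain the full proofs.

### 4.1 Case study of two comparisons

Suppose two pairs are open, with equal widths. A counter reserved for the first pair learns nothing if only the second is offered. A shared counter measures $f_1s_1u_1+f_2s_2u_2$, where the frequencies $f_1,f_2$ are chosen by the adversary and estimated by the counts $N_e$.

After one measurement, $u$ is uncertain only along some direction $n$. If a coordinate of $n$ is nearly zero, that coordinate of $u$ is already known. Otherwise we set $s_e=\operatorname{sign}(n_e)$. The next measurement then has inner product $f_1|n_1|+f_2|n_2|$ with $n$, which no choice of frequencies can make small. With many pairs, the plank theorem supplies a suitable $n$.

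### 4.2 Martingale noise versus stationary noise

To detect a mean of size $\Delta$, the learner must account for rewards of size $\Delta^{1-q}$ that occur with probability $\Delta^q$. Such rewards can reverse the sign suggested by ordinary ones.

Under martingale noise, this reversal can be arranged separately at each state. It therefore caps the useful sensitivity of every state at about $\Delta^{q-1}$, which leads to $TW\gtrsim\Delta^{-(q+1)}$.

Under stationary noise, different bands of the Huber score can be measured at different times and with different sensitivities. The cost becomes about $\Delta^{-q}+\Delta^{-3}/W$ rounds. When $q>3$, the first term dominates even for very small $W$.

## 5. Discussion

**Finite catalogues.** Some restriction on the arms is needed for a dimension-free answer. Let the arm set be the unit sphere with $d\ge2$, and let $\theta_*$ be uniform on it. Summing over the $W$ states gives $\mathbb P(\|X_t-\theta_*\|\le\delta)\le W\cdot O_d(\delta^{d-1})$. The regret of a round is $\|X_t-\theta_*\|^2/2$, so the total is $\Omega_d(TW^{-2/(d-1)})$, even without noise.

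**What the environment sees.** Assumption 1 lets the environment depend on the learner's state, as in white-box streaming (Ajtai et al., 2022). For a deterministic learner such as Hvt-UCB, this adds no power. By the tower property, our hard instances also satisfy (2) conditionally on arms and rewards alone. We do not prove the martingale lower bound for randomized learners against environments that cannot see the state.

## 6. Conclusion

For finite catalogues, the optimal heavy-tailed rate costs $\frac{\epsilon}{1+\epsilon}\log_2T$ bits to leading order, and one Huber counter achieves it. These results concern growth in $T$. With changing arm sets, our regret has a polynomial factor in $K$ that Hvt-UCB avoids. We do not know whether this factor is necessary at optimal memory. The optimal memory for changing arm sets with stationary noise also remains open.

## A. Properties of the Huber Score and Rounding

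**Property 1.** *If $\mathbb E|Y|^p\le1$, then for every $\tau>0$,*
$$\mathbb E|Y|\le1,\qquad\mathbb E|Y-\psi_\tau(Y)|\le\tau^{-\epsilon},\qquad\mathbb E\,\psi_\tau(Y)^2\le\tau^{1-\epsilon}.$$
*Moreover, $\mathbb E[y]_h=y$, $|[y]_h-y|\le h$, and $\mathbb E[y]_h^2\le y^2+\min\{h|y|,h^2\}$.*

*Proof.* The first line follows from Jensen's inequality and the pointwise bounds $|y-\psi_\tau(y)|\le|y|^p\tau^{-\epsilon}$ and $\psi_\tau(y)^2\le|y|^p\tau^{1-\epsilon}$. The rounding variance is $h^2f(1-f)$, where $f$ is the fractional part of $|y|/h$. ∎

## B. Analysis of Hvt-Count

### B.1 Proof of Lemma 1

All sums below run over the rounds of the block that use an open pair. Condition on the past up to the offer of $\mathcal X_t$, and write $e=e_t$. Then $Y_t$ has mean $\mu_e$. Minkowski's inequality gives $\|r_t\|_p\le2$, so $\mathbb E|Y_t|^p\le1$.

Let $I_t$ indicate that $N_e$ is increased, and let $\rho_t=w_e/(\zeta\tau)\le1$ be its conditional mean.

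**Total width.** The process $\exp\big((1-\exp(-1))\sum\rho_t-\sum I_t\big)$ is a supermartingale, and $\sum I_t\le M$. Markov's inequality gives
$$\mathbb P\Big(\sum\rho_t>2M\Big)\le\exp(-M/4)\le\frac1{3T^2}.$$
Outside this event, $\sum w_{e_t}\le2\zeta\tau M$.

**Accuracy.** Define
$$d_t=\tau^{-1}[s_e\psi_\tau(Y_t)]_h-\zeta s_eu_eI_t,\qquad G=\zeta^2M\ge28\log(3T^2).$$
We have $\zeta u_e\rho_t=\mu_e/\tau$, $|u_e|\le1$ and $h\le\tau$. Property 1 therefore gives, conditionally,
$$|\mathbb E\,d_t|\le\tau^{-1-\epsilon}=\frac1T,\qquad\operatorname{Var}d_t\le\frac2T+\zeta^2\rho_t,\qquad|d_t-\mathbb E\,d_t|\le3.$$
When $\sum\rho_t\le2M$, the total conditional variance is at most $2+2G\le3G$. Apply Lemma 6 with deviation $G/2$. Outside a further event of probability $2\exp(-G/28)\le2/(3T^2)$, every partial sum of the $d_t$ has absolute value at most $G/2+1\le G$.

The partial sums of the rounded scores are then bounded by $\tau(G+\zeta M)\le2\zeta\tau M$, so no addition to $C$ is skipped. At the end of a completed block,
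$$\Big|\frac C{\zeta\tau M}-\langle a,u\rangle\Big|\le\frac G{\zeta M}=\zeta.$$
Rounding to obtain $c$ adds at most $\zeta/2$. ∎

### B.2 Proof of Lemma 2

We may assume $E\ne\emptyset$. Let $Q_0=\mathcal U\cap[-1,1]^E$ and $r=\dim\mathcal U\le d$. Every record has $\|a\|_1=1$, so
$$2\zeta Q_0\subseteq Q\subseteq Q_0.\tag{3}$$
In particular, $Q$ is a symmetric convex body in $\mathcal U$. If $\max_Q|v_e|>1/8$ for every $e\in E$, Lemma 7 applied to the coordinate functionals gives the vector $n$.

The resulting record satisfies
$$\langle a,n\rangle=\frac1M\sum_eN_e|n_e|\ge\frac1{8m}.$$
By Lemma 8, it multiplies the volume of $Q$ by at most $r\cdot2\zeta\cdot8m\le1/2$. By (3), this can happen at most $r\log_2(1/(2\zeta))\le d\log_2(16dm)$ times. ∎

### B.3 Proof of Theorem 1

**Correctness of the table.** The table is initially correct. Suppose the table and all records are correct when Step 4 is reached. Then $u$ is consistent with the records, so $\hat u$ exists and $(\hat u-u)/2\in Q$. Hence $|\hat u_e-u_e|\le1/4$.

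If $|\hat u_e|>1/4$, then $u_e$ is nonzero and has the same sign as $\hat u_e$. Otherwise $|u_e|\le1/2$. In both cases the update is correct. At most $T$ blocks contain a round, so with probability at least $1-1/T$ the table stays correct and Lemma 1 holds for every block.

**Regret.** On this event, $A_t$ contains both $X_t$ and a best arm of $\mathcal X_t$. No pair within $A_t$ is decided. The regret of the round is thus at most $4w_{e_t}+4/T$, with the first term absent if $A_t$ has no open pair.

Each pair is updated at most $\lceil\log_2T\rceil$ times. By Lemma 2, there are $O(md\log(dm)\log T)$ blocks. Each contributes at most $8\zeta\tau M=O(dmT^{1/p}\log T)$, and the terms $4/T$ contribute $4$ in total. This gives the regret bound.

**Memory.** The counter takes at most $4\zeta M\tau/h+1=O(dmT^{1/q}\log T)$ values. The table takes $O(m\log\log T)$ bits. The current counts, and each record, take $O(m\log M)$ bits. Lemma 2 bounds the number of records on every sample path, which gives the stated total. No step refers to $t$. ∎

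## C. Lower Bound Analysis

### C.1 Useful Lemma

Consider a finite layered Markov chain. At a node $v$ it draws a sign with mean $m_v\in[-\frac12,\frac12]$. Depending on $v$, the sign and fresh randomness, it either moves to the next layer or stops with a payoff in $[0,1]$. It always stops at the last layer.

Let $\pi_v$ be the probability of visiting $v$. Let $c_v\pm\lambda_v$ be the expected payoff from $v$ given the sign $\pm1$. The overall expected payoff $F$ satisfies $\partial F/\partial m_v=\pi_v\lambda_v$.

The second inequality below is a discrete local-time bound. It is related to the spread functional of Paterson et al. (2009).

**Lemma 3.** $\ \sum_v\pi_v\lambda_v^2\le1$ *and* $\sum_v\pi_v^2|\lambda_v|\le1$.

*Proof.* Let $Z_t\in[0,1]$ be the martingale of conditional expected payoffs. At $v$, its increment has conditional variance at least $(1-m_v^2)\lambda_v^2\ge\frac34\lambda_v^2$. Its total variance is at most $1/4$, which proves the first inequality.

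Let $Z'_t$ come from an independent copy of the chain. Then $|Z_t-Z'_t|$ is a submartingale. When both copies are at $v$, it equals zero. By Jensen's inequality, its next value then has conditional mean at least $|\lambda_v|\,\mathbb E|\xi-\xi'|=(1-m_v^2)|\lambda_v|$, where $\xi,\xi'$ are the two signs.

Summing over the layers bounds $\frac34\sum_v\pi_v^2|\lambda_v|$ by the expected distance between two independent payoffs. That distance is at most $1/2$. ∎

### C.2 Proof of Theorem 2

**Reduction.** Let $u$ be a unit vector along a diameter of $\mathcal X$, and define
$$\phi(x)=\frac{\langle x,u\rangle-\min_{y\in\mathcal X}\langle y,u\rangle}D\in[0,1],\qquad F=\frac1T\sum_{t=1}^T\mathbb E\,\phi(X_t).$$
We use rewards $r_t=\langle X_t,u\rangle Y_t/3$. Here $Y_t$ is drawn afresh from a law that depends only on $(t,S_t)$, has mean $\mu$, and satisfies $\|Y_t-\mu\|_p\le3$. This is a valid instance with $\theta_*=\mu u/3$.

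Two such instances with $\mu=\Delta$ and $\mu=-\Delta$ have expected regrets $D\Delta T(1-F_+)/3$ and $D\Delta TF_-/3$. Consequently,
$$F_+-F_-\le\tfrac12\quad\Longrightarrow\quad\text{one of them has expected regret at least }D\Delta T/12.\tag{4}$$

When $Y_t$ is a sign, $F$ is the expected payoff of a chain with $N=TW$ nodes $(t,s)$. At each node, draw $X_t$ and stop with payoff $\phi(X_t)$ with probability $1/(T-t+1)$. Otherwise follow the learner's update. The stopping round is uniform on $[T]$.

**Martingale noise.** Set $\Delta=\frac14(4N)^{-1/(q+1)}$ and $\rho=(4\Delta)^q$. For $\mu\in[-\Delta,\Delta]$, give each node one of three modes:

- In the *plain* mode, the sign has mean $\mu$.
- In the two *masked* modes, the sign has mean $2\Delta$ or $-2\Delta$. With independent probability $\rho$ the chain stops at once with payoff $1$, and otherwise it proceeds as usual.

Let $G(\mu)$ be the least expected payoff over all assignments of modes. It is a minimum of finitely many polynomials, so it is continuous and piecewise differentiable. Choose a minimizing assignment by backward induction, minimizing the value at every node.

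At a plain node, the value is no larger than under either masked mode. Hence
$$c_v-\Delta|\lambda_v|\le c_v+\mu\lambda_v\le\rho+c_v-2\Delta|\lambda_v|,$$
and so $|\lambda_v|\le\rho/\Delta$.

Wherever $G$ is differentiable, its derivative equals that of the minimizing polynomial. Masked nodes do not depend on $\mu$. By Cauchy–Schwarz and Lemma 3,
$$G'(\mu)=\sum_{v\text{ plain}}\pi_v\lambda_v\le\Big(\sum_v\pi_v^2|\lambda_v|\Big)^{1/2}\Big(\sum_{v\text{ plain}}|\lambda_v|\Big)^{1/2}\le\sqrt{N\rho/\Delta}.$$
Integrating gives $G(\Delta)-G(-\Delta)\le2\sqrt{N\rho\Delta}=1/2$.

For the negative instance, use i.i.d. signs with mean $-\Delta$. Then $F_-\ge G(-\Delta)$.

For the positive instance, use the minimizing assignment at $\mu=\Delta$. At a plain node, $Y_t$ is a sign with mean $\Delta$. At a masked node, put
$$Y_t=\xi+B\,\frac{\Delta-m_v}\rho,$$
where $\xi$ is a sign with mean $m_v=\pm2\Delta$ and $B$ is an independent Bernoulli$(\rho)$ variable. Then $\mathbb EY_t=\Delta$ and
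$$\|Y_t-\Delta\|_p\le1+3\Delta(\rho^{-1/q}+1)\le3.$$
This instance agrees with the chain until some $B$ equals $1$. From then on its payoff is at most $1$, which is what the chain pays. Thus $F_+\le G(\Delta)$, and (4) applies. Since $48\cdot4^{1/3}<80$, the stated bound follows.

**Stationary noise.** Use i.i.d. signs with mean $\mu$. Hölder's inequality and Lemma 3 give
$$F'(\mu)\le\sum_v(\pi_v\lambda_v^2)^{1/3}(\pi_v^2|\lambda_v|)^{1/3}\le N^{1/3}.$$
Apply (4) with $\Delta=\frac14N^{-1/3}$.

**The term $T^{1/p}$.** Following Bubeck et al. (2013), take $\Delta=(2T)^{-1/q}$ and $Y_t=\pm\Delta^{1-q}B_t$, with $B_t$ i.i.d. Bernoulli$(\Delta^q)$. Then $\|Y_t\|_p=1$. With probability at least $1/2$, all rewards vanish in both instances, so (4) applies. ∎

## D. Analysis for Fixed Arm Sets

### D.1 Useful Lemmas

A *routine* of length $n$ and width $w$ occupies $n$ consecutive rounds and holds one of $w$ states between rounds. In one of these rounds it returns a real number. The caller uses that number within the same round, so it is never stored.

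The next lemma is a form of the stack-free recursion of Braverman et al. (2021).

**Lemma 4.** *Suppose a procedure keeps a counter with $R$ values and makes at most $N$ calls to a routine of length $n$ and width $w$. After each call, it uses the counter and the returned number either to update the counter or to return. Then it can be implemented with length $NRn$ and width $w+2R$.*

*Proof.* Divide time into slots $(i,c)$ of $n$ rounds, in lexicographic order, where $i\le N$ and $c$ is a counter value. While waiting, store the counter and the parity of the number of completed calls.

Make call $i$ in the slot $(i,c)$ for which $c$ is the current counter. During the call, store only the state of the routine. When it returns, recover $i$ and $c$ from the clock. The parity prevents a second call with the same $i$. ∎

**Lemma 5 (Sign test).** *Let $0<\gamma\le1/3$. Suppose each $Y_t$ has conditional mean $\mu$ and conditional $p$-th absolute moment at most $1$. In the stationary case, suppose also that the $Y_t$ are i.i.d. There is a test of width $V\operatorname{polylog}(1/\gamma)$ and length*
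$$\operatorname{polylog}(1/\gamma)\,\big(\gamma^{-q}+\gamma^{-\kappa-\alpha}V^{-1-\alpha}\big)$$
*that outputs the sign of $\mu$ with probability at least $3/4$ whenever $\gamma\le|\mu|\le2\gamma$.*

### D.2 Proof of Lemma 5

By symmetry, assume $\mu\in[\gamma,2\gamma]$. Within this proof, set
$$\tau=(4/\gamma)^{1/\epsilon},\qquad L=\lceil2\log(12/\gamma)\rceil,\qquad k=\lceil(1100L^2)^{1/\alpha}\rceil,\qquad b_j=k^{-j}.$$
Let $J\ge0$ be the largest integer with $b_J\ge\min\{1,3V\gamma\}$, and put $b=b_J$. Then
$$3\gamma\le b\le3kV\gamma,\qquad J+1\le\min\{L,1/\gamma\},\qquad\tau^{1-\epsilon}=O(\gamma^{2-q}).$$
We build routines $R_0,\dots,R_J$ with outputs $Z_0,\dots,Z_J$. All expectations are conditional on the past at the start of the call.

**Routines for martingale noise.** The routine $R_j$ sums $N$ increments and returns the sum. It returns early if the absolute value of the sum exceeds $3Lb_j$.

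- For $j=0$, take $N=\lceil\tau^{1-\epsilon}\rceil$ increments $[\psi_\tau(Y)/N]_1$, one per round.
- For $j\ge1$, take $N=3k^2$ increments $[Z_{j-1}]_{b_{j-1}}/N$, each from a new call to $R_{j-1}$.

We claim that
$$\tfrac34\gamma(1-L^{-2})^{j+1}\le\mathbb EZ_j\le3\gamma,\qquad\mathbb EZ_j^2\le9b_j^2.$$
To start the induction, note that $\mathbb E\psi_\tau(Y)\in[\frac34\gamma,3\gamma]$.

By Property 1, an increment has conditional second moment at most $2/N$ when $j=0$, and at most $10b_{j-1}^2/N^2$ when $j\ge1$. Both are at most $4b_j^2/N$. The martingale part of the stopped sum therefore has $L^2$ norm at most $2b_j$. Its predictable part lies in $[0,3\gamma]\subseteq[0,b_j]$. This gives both upper bounds.

By Chebyshev's inequality, an early return has probability at most $L^{-2}$. Otherwise all $N$ increments are taken. The predictable part is always nonnegative, so the lower bound follows. In particular, $\mathbb EZ_J\ge3\gamma/8$.

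For $j\ge1$ the sum takes at most $18kL+1$ values before returning. By Lemma 4, each level multiplies the length by at most $k^{3+\alpha}$ and adds $O(kL)$ to the width. Thus $R_J$ has width $O(kL^2)$ and length $O(\gamma^{2-q}b^{-3-\alpha})$.

**Routines for stationary noise.** Put $\tau_{-1}=0$ and $\tau_j=b_{j+1}^{-1/\epsilon}$ for $j\ge0$. Then $\mathbb E|Y-\psi_{\tau_{j-1}}(Y)|\le b_j$ for all $j\ge0$. We maintain
$$|Z_j|\le8b_j,\qquad|\mathbb EZ_j-\mathbb E\psi_{\tau_j}(Y)|\le21(j+1)e^{-L}\le\gamma/4.\tag{5}$$
The routine $R_j$ runs one of two branches, chosen by a fair coin, and returns twice its output. Its mean is the sum of the two branch means.

*Band branch.* Let $U=\psi_{\tau_j}(Y)-\psi_{\tau_{j-1}}(Y)$, so that $|U|\le\tau_j$ and $\mathbb E|U|\le b_j$. For $n=\lceil L\tau_j/b_j\rceil\le2Lk^{q(j+1)}$ rounds, add $[U]_{\tau_j}/\tau_j\in\{0,\pm1\}$ to a counter clipped to $[-4L,4L]$. Output $\tau_j/n$ times the counter, which is at most $4b_j$ in absolute value.

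The number $B$ of nonzero increments is binomial with mean at most $L+1$. Clipping changes the counter by at most $(B-4L)_+$. The mean output therefore differs from $\mathbb EU$ by at most
$$\mathbb E\,2^{B-4L}\le e^{L+1}16^{-L}\le e^{-L}.$$

*Recursive branch.* If $j=0$, output $0$. Otherwise make $N=32k^2L$ calls to $R_{j-1}$. Convert each result into a random sign with mean $Z_{j-1}/(8b_{j-1})$, and add it to a counter clipped to $[-16kL,16kL]$. Output $8b_{j-1}/N$ times the counter, which is at most $4b_j$ in absolute value.

By (5), $|\mathbb EZ_{j-1}|\le2\gamma+b_j+\gamma/4\le2b_j$. The signs are thus i.i.d. with total drift at most $8kL$ in absolute value. By the maximal Hoeffding inequality, clipping occurs with probability at most $2e^{-L}$. It changes the output by at most $8b_{j-1}+4b_j\le10$. The mean output is therefore within $20e^{-L}$ of $\mathbb EZ_{j-1}$, which proves (5).

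The two branches share one time window, and their widths add. The recursive branch uses at most $N(32kL+1)\le k^{3+\alpha}$ slots. By Lemma 4 and induction, $R_J$ has width $O(kL^2)$ and length at most $2Lk^q\max\{b^{-3-\alpha},b^{-q}\}$.

**The test.** Run $H=\lceil5000b^2/\gamma^2\rceil$ cycles with a main counter that is stored throughout. Each cycle calls $R_J$ and adds $[Z_J]_b$ to this counter. In the stationary case, the cycle then spends $\ell=\lceil\tau^{1-\epsilon}/b^2\rceil$ further rounds adding
$$\big[\psi_\tau\big(Y-\psi_{\tau_J}(Y)\big)/\ell\,\big]_b .$$
By Property 1, these $\ell$ terms have total variance at most $\tau^{1-\epsilon}/\ell+b^2\le2b^2$. Their total mean is within $\gamma/4$ of $\mu-\mathbb E\psi_{\tau_J}(Y)$.

In both noise models, each cycle thus has drift in $[\gamma/4,3\gamma]$ and total conditional variance at most $66b^2$. By Doob's inequality, the martingale part ever reaches $H\gamma/4$ in absolute value with probability at most $16\cdot66b^2/(H\gamma^2)\le1/4$.

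Outside this event, the counter ends positive and never exceeds $3.25H\gamma+9b\le4H\gamma$ in absolute value. We may therefore restrict it to this range, which holds $O(b/\gamma)=O(kV)$ multiples of $b$, and output its final sign. The total width is $O(Vk^2L^2)$.

Up to polylogarithmic factors, the total length is $\gamma^{-q}b^{-1-\alpha}$ for martingale noise. For stationary noise it is $\gamma^{-2}b^{-1-\alpha}+\gamma^{-q}$, using $b\ge\gamma$ and $q\ge2$. The bound $b^{-1-\alpha}\le1+(V\gamma)^{-1-\alpha}$ completes the proof. ∎

### D.3 Proof of Theorem 3

We use phased elimination with an experimental design, as in Lattimore et al. (2020) and Tajdini et al. (2025). The modification is that the active set always has a short description.

Let $g_\theta(x)=\max_{y\in\mathcal X}\langle y-x,\theta\rangle$. A phase with scale $\Delta$ starts from a set $A$ such that
$$\{x:g_{\theta_*}(x)\le\Delta/4\}\subseteq A\subseteq\{x:g_{\theta_*}(x)\le\Delta\}.\tag{6}$$
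Initially $\Delta=2$ and $A=\mathcal X$, and $\Delta$ is halved after each phase. Define
$$\Delta_*=\sqrt d\,\max\Big\{(d/T)^{1/q},\ \big(d/(TV^{1+\alpha})\big)^{1/(\kappa+\alpha)}\Big\}.$$
Once $\Delta\le\Delta_*$ or $|A|=1$, play an arm of $A$ until the end.

**Estimation.** Choose $z_1,\dots,z_{2d}\in A-A$ by Lemma 9, and put $\omega=\Delta/(16\sqrt{2d})$. Treat the $z_i=x-x'$ one at a time, starting each with centre $c=0$ and radius $w=\Delta$.

While $w>\omega$, apply Lemma 5 with $\gamma=w/12$ to
$$Y_t=(2\xi_tr_t-c)/6,$$
where the fair sign $\xi_t$ selects $x$ or $x'$. Take the majority of an odd number, at least $16\log T$, of repetitions. Move $c$ by $w/4$ in the reported direction, and replace $w$ by $3w/4$.

We always have $|c|\le\Delta\le2$. So $Y_t$ has conditional $p$-th moment at most $1$, and its conditional mean is $(\langle z_i,\theta_*\rangle-c)/6$.

The invariant $|\langle z_i,\theta_*\rangle-c|\le w$ is preserved by either answer if its left side is at most $w/2$. Otherwise it is preserved by the correct answer, which the majority gives with probability at least $1-T^{-2}$ by Azuma's inequality. There are at most $T$ votes. With probability at least $1-1/T$, all final centres $c_i$ thus satisfy $|\langle z_i,\theta_*\rangle-c_i|\le\omega$.

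**Elimination.** Choose any $\theta'$ such that $|\langle z_i,\theta'\rangle-c_i|\le\omega$ for all $i$ and
$$A'=\{x:g_{\theta'}(x)\le\Delta/4\}\subseteq A.$$
Replace $A$ by $A'$, or keep $A$ if no such $\theta'$ exists. On the good event, $\theta_*$ is a feasible choice by (6).

The maximizers for both $\theta'$ and $\theta_*$ lie in $A$. By Lemma 9, $|g_{\theta'}-g_{\theta_*}|\le2\omega\sqrt{2d}=\Delta/8$ on $A$. Hence $A'$ contains every arm with gap at most $\Delta/8$, and no arm with gap above $3\Delta/8$. This gives (6) at scale $\Delta/2$.

**Regret.** Every test has $\gamma\ge\Delta/(272\sqrt d)\ge T^{-1/2}/272$. By Lemma 5 and the definition of $\Delta_*$, a phase lasts $\tilde O(T(\Delta_*/\Delta)^2)$ rounds, because $q$ and $\kappa+\alpha$ are at least $2$. Each round costs at most $\Delta$. Summing over the phases and adding the final rounds gives $\tilde O(T\Delta_*)$.

**Memory.** The schedule is deterministic, so the clock identifies the phase, the index $i$, the radius and the repetition. The set $A$ is always the intersection of $\mathcal X$ with a halfspace. By Sauer's lemma, it has at most $(K+1)^{d+1}$ possible values.

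The vectors $z_i$ are recomputed from $A$. The centres are recomputed from the $O(d\log2d)$ votes of the current phase. The running test and the vote count take $\log_2V+O(\log\log T)$ bits. ∎

### D.4 Proof of Corollary 2

For (i), the lower bound is Theorem 2. For the upper bound, apply Theorem 3 with $V=T^{\beta/(1+\alpha)}$, which uses at most $T^\beta$ states for large $T$. Then let $\alpha\to0$. Under stationary noise, $(1+\beta)/3\ge1/q$ is equivalent to $\beta\ge\frac{2\epsilon-1}{1+\epsilon}$.

For (ii), we have $q>3$. Take $V=1$ and $\alpha=\min\{1,q-3\}$. If $d\le T$, the first term of Theorem 3 dominates. If $d>T$, the claim follows from $\mathrm{Reg}_T\le2T$. ∎

## E. Technical Lemmas

**Lemma 6 (Freedman, 1975).** *Let $Z_t$ be a martingale started at $0$, with increments bounded by $b$ and predictable quadratic variation $\langle Z\rangle_t$. For $x,v>0$,*
$$\mathbb P\big(\exists t:\ |Z_t|\ge x,\ \langle Z\rangle_t\le v\big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

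**Lemma 7 (Plank theorem; Ball, 1991).** *Let $Q$ be an origin-symmetric convex body in a finite-dimensional real space, and let $f_1,\dots,f_k$ be nonzero linear functionals. There is $n\in Q$ with $|f_i(n)|\ge\frac1k\max_Q|f_i|$ for every $i$.*

**Lemma 8.** *Let $Q$ be an origin-symmetric convex body of dimension $r$, and let $f$ be linear with $\max_Qf=H>0$. Then $\operatorname{vol}(Q\cap\{|f|\le\delta\})\le(r\delta/H)\operatorname{vol}(Q)$.*

*Proof.* Rescale so that $f$ has unit norm, and let $A_0$ be the area of the section $Q\cap\{f=0\}$. By Brunn's theorem and symmetry, this is the largest parallel section. The slab therefore has volume at most $2\delta A_0$. The body contains two cones of height $H$ over that section, so its volume is at least $2HA_0/r$. ∎

**Lemma 9.** *Let $\mathcal Z\subset\mathbb R^d$ be finite and contain a nonzero vector. There are nonzero $z_1,\dots,z_{2d}\in\mathcal Z$, possibly repeated, such that $|\langle z,v\rangle|\le\sqrt{2d}\max_i|\langle z_i,v\rangle|$ for all $z\in\mathcal Z$ and $v\in\mathbb R^d$.*

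*Proof.* We use the exchange argument of Fedorov (1972). Work in the span of $\mathcal Z$, of dimension $r\le d$. Choose nonzero $z_i$ to maximize the determinant of $\Sigma=\sum_iz_iz_i^\top$.

Replacing $z_i$ by a nonzero $z\in\mathcal Z$ multiplies the determinant by at least $(1-\|z_i\|_{\Sigma^{-1}}^2)(1+\|z\|_{\Sigma^{-1}}^2)$, so this product is at most $1$. Summing over $i$ gives $(2d-r)(1+\|z\|_{\Sigma^{-1}}^2)\le2d$, and hence $\|z\|_{\Sigma^{-1}}\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎
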